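\documentclass[12pt]{article}
\usepackage[letterpaper, left=1.2in, right=1.2in]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm, enumitem}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Universal Cutoff for Independence Metropolis-Hastings Algorithms: A Varentropy Inequality, the Product Condition, and Log-Concave Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
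\maketitle

\begin{abstract}
Independence Metropolis-Hastings and importance sampling are known to need about $e^H$ samples, where $H$ is the relative entropy of the target with respect to the proposal, provided that the log importance weight concentrates. We prove that this concentration is automatic for a large class of problems. If the target has a spectral gap and curvature bounded below, and the proposal has a Lipschitz score, then the variance of the log weight is at most $12\kappa H$, where $\kappa$ is a condition number. The dimension does not appear, and no convexity or independence is assumed. The required iteration length is therefore $\exp\{H+O(1+\sqrt{\kappa H})\}$. For arbitrary log-concave targets and Gaussian proposals, we show that a logarithmic cutoff occurs if and only if a product condition holds. For log-concave targets we also classify the cutoff profiles: when the window is large compared with $\kappa$, they are exactly the one-dimensional log-concave laws.
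\end{abstract}

\section{Introduction}

The independence Metropolis-Hastings (IMH) algorithm \cite{hastings, tierney} turns independent draws from a proposal $\Q$ into a Markov chain with stationary distribution $\Pi$. Like importance sampling, it is a standard way to remove the bias of a Laplace, variational or generative approximation. The basic question for both methods is how many draws this takes.

Let $w=d\Pi/d\Q$ and let $H=\int\log(w)\,d\Pi$ be the relative entropy. Chatterjee and Diaconis \cite{cd} showed that importance sampling passes abruptly from failure to success near $e^H$ samples. Brown \cite{brown} proved the corresponding logarithmic cutoff for the IMH chain $(X(t))_{t\ge0}$ started from $\Q$, in the risk
\begin{align}
R_T(\Q,\Pi)=\sup_{\norm{g}_\infty\le1}\E\left|\frac1T\sum_{t=0}^{T-1}g(X(t))-\int g\,d\Pi\right|,
\label{eq:risk}
\end{align}
and obtained a Gaussian cutoff profile. These results are conditional. The cutoff requires a law of large numbers for $\log(w)$ under $\Pi$, and the profile requires a central limit theorem. Such statements concern the intractable target and are usually verified one model at a time. In the Bayesian example of \cite{brown}, the verification goes through showing that the posterior is close in total variation to a Gaussian.

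This article replaces both hypotheses by structural conditions. The main tool is the inequality
\begin{align}
\Var_\Pi(\log w)\le 12\,(1+L\,C_P(\Pi))\,H,
\label{eq:intro}
\end{align}
where $C_P(\Pi)$ is the Poincar\'e constant of the target, $-L$ bounds its curvature from below, and the score of the proposal is $L$-Lipschitz. Applying the Poincar\'e inequality to $\log(w)$ would put the relative Fisher information on the right side. That quantity is not controlled by $H$, and it is infinite for targets with hard constraints once the boundary is accounted for.

The article is organized as follows. Section~\ref{section:background} gives the assumptions and the earlier results that we use. Section~\ref{section:main} proves \eqref{eq:intro} and deduces a nonasymptotic two-sided bound on the iteration length. It also states a necessary and sufficient condition for cutoff with log-concave targets and Gaussian proposals, and classifies the cutoff profiles. Section~\ref{section:applications} gives a criterion for the Gaussian profile and treats logistic regression with dimension proportional to the sample size, a non-log-concave lattice field, and convex bodies. Section~\ref{section:absence} proves the necessity of the product condition and shows that none of the assumptions can be dropped.

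Classical IMH theory is mostly concerned with bounded weights \cite{tierney, mt}, and much of the theory of importance sampling with their second moment \cite{agapiou}. The sample size has recently been characterized through the law of $w$ under $\Pi$ \cite{brown, beh}, which leaves open when that law is governed by $H$. The closest earlier inequality known to us is the bound $\Var_\Pi(\log p)\le d$ for a log-concave Lebesgue density $p$ on $\R^d$. It is due to Nguyen and to Wang, following Bobkov and Madiman \cite{bm}; see \cite{fmw}, and see \cite{hc} for a dimension-free version under exp-concavity. For a standard Gaussian proposal and bounded $C_P(\Pi)$, it gives $\Var_\Pi(\log w)=O(d+H)$, and hence a cutoff only when $H\gg\sqrt d$. This excludes the practical regime in which $d$ is large and $e^H$ is affordable. The comparisons between divergences of log-concave measures in \cite{meckes} also depend on the dimension. Our formulation is inspired by Salez's work on varentropy and on Peres's product condition for nonnegatively curved Markov processes \cite{salez, ps}. That theory concerns cutoff on the ordinary time scale, which IMH never has \cite[Theorem 6]{brown}. Our classification of profiles may be contrasted with \cite{teyssier}, where general Markov chains are shown to realize every profile.

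\section{Background and Motivation}
\label{section:background}

Let $\Pi(dx)=e^{-V(x)}dx$ and $\Q(dx)=e^{-W(x)}dx$ be probability measures on $\R^d$. From the state $x$, the IMH chain draws $y\sim\Q$ and moves there with probability $1\wedge w(y)/w(x)$, interpreted as $1$ if $w(x)=0$. Write
\[
\ell=\log(w)=W-V,\qquad H=H(\Pi,\Q)=\int\ell\,d\Pi,\qquad \sigma^2=\Var_\Pi(\ell).
\]
We call $\sigma^2$ the varentropy. The Poincar\'e constant $C_P(\Pi)$ is the least constant such that $\Var_\Pi(g)\le C_P(\Pi)\int|\nabla g|^2d\Pi$ for all locally Lipschitz $g$. Our standing assumption, for some $L>0$, is the following.
\begin{enumerate}[label=(A)]
\item The function $V+L|x|^2/2$ is convex with values in $(-\infty,\infty]$, the function $W$ is $C^2$ with $-LI\preceq\nabla^2W\preceq LI$, and $C_P(\Pi)<\infty$.
\end{enumerate}
Define the condition number
\[
\kappa=1+L\,C_P(\Pi).
\]
The target may be nonsmooth or constrained to a convex set. Every log-concave target satisfies its part of (A). Under (A), $H<\infty$, because $\ell$ is bounded above by a quadratic and $\Pi$ has a finite second moment.

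For $\e\in(0,2)$, let $T_\e(\Q,\Pi)$ be the least $T\ge1$ with $R_T(\Q,\Pi)\le\e$. For a sequence of pairs $(\Q_n,\Pi_n)$ in arbitrary dimensions, we index all quantities by $n$ and put $t_n(\e)=\log T_\e(\Q_n,\Pi_n)$. The sequence has a \emph{logarithmic cutoff} if $t_n(\e)\to\infty$ and $t_n(\e)/t_n(\e')\to1$ for all $\e,\e'\in(0,2)$. This definition does not prescribe the location of the cutoff.

The letter $C$ denotes a universal constant that may change from line to line. We use the following known results.

\begin{enumerate}[label=(F\arabic*), leftmargin=*]
\item \emph{Risk bounds} \cite[Theorem 3 and Lemma 4]{brown}. Let $u>0$ and $T\ge1$. Then
\begin{align}
R_T(\Q,\Pi)\ge2\,\Pi(w\ge u)\,(1-T/u).
\label{eq:lower}
\end{align}
If $p=\Pi(w>u)<1$ and $x=u/\{T(1-p)\}$, then
\begin{align}
R_T(\Q,\Pi)\le\sqrt{2x}+2x+\frac{2p}{1-p}+2p.
\label{eq:upper}
\end{align}
These are the two bounds of that theorem for the sets $\{w\ge u\}$ and $\{w\le u\}$. Moreover, if $T_n,M_n\to\infty$, $\Pi_n(w_n\le T_n/M_n)\to h\in(0,1]$ and $\Pi_n(T_n/M_n\le w_n\le T_nM_n)\to0$, then $R_{T_n}(\Q_n,\Pi_n)\to2(1-h)$.

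\item \emph{Optimal transport} \cite{mccann}. Let $p_0,p_1$ be densities with finite second moments, and let $S$ be the Brenier map from $p_0$ to $p_1$. For $s\in(0,1]$, the image of $p_0$ under $S_s=(1-s)\,\mathrm{id}+sS$ has a density $p_s$. For $p_0$-almost every $x$, the matrix $\nabla S(x)$ is symmetric positive definite and $p_0(x)=p_s(S_s(x))\det\nabla S_s(x)$.

\item \emph{Caffarelli's theorem} \cite{caffarelli, cp}. If $V,W$ are $C^2$ with $\nabla^2W\preceq\beta I$ and $\nabla^2V\succeq\alpha I\succ0$, then the Brenier map from $\Q$ to $\Pi$ is $\sqrt{\beta/\alpha}$-Lipschitz.

\item \emph{Bochner's identity} (see \cite{cfm, bk}). For $V\in C^2$ and a smooth compactly supported vector field $b$, put $\delta b=\ip{\nabla V}{b}-\dv b$. Then $\int g\,\delta b\,d\Pi=\int\ip{\nabla g}{b}\,d\Pi$ for $g\in C^1$, and
\[
\int(\delta b)^2d\Pi=\int\left\{\ip{\nabla^2V\,b}{b}+\tr\big((\nabla b)^2\big)\right\}d\Pi.
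\]
If $V$ is smooth and convex, the functions $\delta\nabla u$ with $u\in C_c^\infty(\R^d)$ are dense among the mean-zero functions in $L^2(\Pi)$.

\item \emph{Gaussian noise} \cite[Theorem 1.1]{ko}; see also \cite{ccsw}. Let $X\sim\Pi$ and $Y=X+G/\sqrt t$, where $G\sim N(0,I)$ is independent of $X$. The squared maximal correlation of $X$ and $Y$ is at most $tC_P(\Pi)/\{1+tC_P(\Pi)\}$. Equivalently, for $g\in L^2(\Pi)$,
\[
\Var g(X)\le\{1+tC_P(\Pi)\}\,\E\Var(g(X)\mid Y).
\]

\item \emph{Concentration} \cite{gm}. Every $1$-Lipschitz function $g$ satisfies
\[
\Pi(|g-\Pi(g)|\ge r)\le C\exp\{-r/(C\sqrt{C_P(\Pi)})\}.
\]

\item \emph{The Kannan--Lov\'asz--Simonovits (KLS) inequality} \cite[Theorem 1.1]{bkl}; see also \cite{bala}. If $\Pi$ is log-concave, then $C_P(\Pi)\le C\norm{\Cov(\Pi)}_{\mathrm{op}}$.
\end{enumerate}

The recent result (F7) serves only to express $\kappa$ through a covariance matrix, in Theorem~\ref{theorem:product} and in two of the examples. The other theorems do not depend on it.

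\section{Dimension-Free Cutoff Theory and Cutoff Profiles}
\label{section:main}

The first result locates the iteration length for every pair satisfying (A).

\begin{theorem}
\label{theorem:cutoff}
Assume (A). Then in every dimension and for every $\e\in(0,2)$,
\[
-7\sqrt{\frac{\kappa H}{2-\e}}-\log\frac4{2-\e}
\;\le\;\log T_\e(\Q,\Pi)-H\;\le\;
12\sqrt{\frac{\kappa H}{\e}}+\log\frac{44}{\e^2}.
\]
In particular, a sequence of such pairs satisfying the product condition
\begin{align}
H_n/\kappa_n\to\infty
\label{eq:product}
\end{align}
has a logarithmic cutoff, and $t_n(\e)/H_n\to1$ for every $\e\in(0,2)$.
\end{theorem}

Condition \eqref{eq:product} says that the product of the entropy and a normalized spectral gap diverges. For log-concave targets and Gaussian proposals it is also necessary, and the gap can be read from second moments.

\begin{theorem}
\label{theorem:product}
Let $\Pi_n$ be log-concave, let $\Q_n=N(\mu_n,\Sigma_n)$ with $\Sigma_n\succ0$, and let $\rho_n$ be the largest eigenvalue of $\Sigma_n^{-1}\Cov(\Pi_n)$. There is a logarithmic cutoff if and only if
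\[
\frac{H_n}{1+\rho_n}\to\infty.
\]
In that case $t_n(\e)=H_n+O\big(\sqrt{(1+\rho_n)H_n}\big)$ for every $\e\in(0,2)$.
\end{theorem}

In this class, a cutoff therefore cannot occur anywhere except at the relative entropy. The next result describes its shape. For $z\in\R$, let $T_n(z)=1\vee\lfloor\exp(H_n+z\sigma_n)\rfloor$. Let $\mathcal F$ be the set of distribution functions of log-concave densities on $\R$ with mean $0$ and variance $1$.

\begin{theorem}
\label{theorem:profile}
Assume that $(\Q_n,\Pi_n)$ satisfies (A), that $\Pi_n$ is log-concave, and that $\sigma_n/\kappa_n\to\infty$. Then every subsequence has a further subsequence along which, for some $F\in\mathcal F$,
\[
R_{T_n(z)}(\Q_n,\Pi_n)\to2(1-F(z))\qquad\text{for all }z\in\R.
\]
Conversely, every $F\in\mathcal F$ arises from such a sequence with Gaussian proposals.
\end{theorem}

Theorem~\ref{theorem:gaussian} below shows that $\sigma_n/\kappa_n\to\infty$ holds for well-conditioned problems whenever $H_n\to\infty$. All three theorems rest on the following inequality.

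\begin{theorem}
\label{theorem:varentropy}
Assume (A). Then
\[
\Var_\Pi(\log w)\le12\,\kappa\,H(\Pi,\Q).
\]
If $V$ and $W$ are convex, then $12\kappa$ can be replaced by $2\big(1+\sqrt{L\,C_P(\Pi)}\big)^2$.
\end{theorem}

The dependence on $\kappa$ is optimal. For $\Q=N(0,1)$ and $\Pi=N(\mu,c)$ we have $L\,C_P(\Pi)=c$ and
\begin{align}
\frac{\sigma^2}{H}=\frac{2c\mu^2+(c-1)^2}{\mu^2+c-1-\log c}\to2c\qquad\text{as }\mu\to\infty.
\label{eq:sharp}
\end{align}

Theorem~\ref{theorem:varentropy} applies equally to importance sampling. By Chebyshev's inequality, both tail probabilities in \cite[Theorem 1.1]{cd}, at the sample sizes $e^{H\pm t}$, are at most $48\kappa H/t^2$. It also gives a dichotomy of Feldman--H\'ajek type for sequences with bounded $\kappa_n$. If $H_n$ is bounded, then so is $T_\e(\Q_n,\Pi_n)$ for every $\e$. Otherwise the measures become singular along a subsequence, since $\Pi_n(\ell_n\ge H_n/2)\to1$ there while $\Q_n(\ell_n\ge H_n/2)\le e^{-H_n/2}$.

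We first treat strongly log-concave targets. The proof combines Cordero-Erausquin's transport formula for the entropy \cite{ce} with the dual Bochner method of \cite{cfm, bk}. The observation is that the two nonnegative terms in the first match the two terms in the second.

\begin{lemma}
\label{lemma:strong}
Suppose that $V-\alpha|x|^2/2$ is convex for some $\alpha>0$, and that $W$ is $C^2$ with $0\preceq\nabla^2W\preceq\beta I$. Then $\sigma^2\le2(1\vee\beta/\alpha)H$.
\end{lemma}

By \eqref{eq:sharp}, this constant is exact for every $\beta\ge\alpha$.

\begin{proof}
Assume first that $V$ is finite and smooth. Both measures are log-concave, so they have exponential tails and $\ell\in L^2(\Pi)$. Let $Y\sim\Q$ and let $S$ be the Brenier map from $\Q$ to $\Pi$. Put $X=S(Y)$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\nabla S(Y)$. By (F2) and (F3), $S$ is Lipschitz and $0<\lambda_i\le\sqrt{\beta/\alpha}$ almost surely. Every Lipschitz vector field $c$ satisfies the integration by parts formula
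\begin{align}
\E\ip{\nabla W(Y)}{c(Y)}=\E\dv c(Y).
\label{eq:ibp}
\end{align}

The Jacobian equation in (F2) gives $\ell(X)=W(X)-W(Y)-\sum_i\log\lambda_i$. Define
\[
B=W(X)-W(Y)-\ip{\nabla W(Y)}{X-Y}.
\]
Taking expectations and using \eqref{eq:ibp} with $c=S-\mathrm{id}$ yields
\begin{align}
H=\E B+\E\sum_{i=1}^d(\lambda_i-1-\log\lambda_i).
\label{eq:entropy}
\end{align}
Since $W$ is convex with a $\beta$-Lipschitz gradient, $|\nabla W(X)-\nabla W(Y)|^2\le2\beta B$. The formula $\lambda-1-\log\lambda=\int_1^\lambda(r-1)r^{-1}dr$ gives
\begin{align}
\frac{(\lambda-1)^2}{2(1\vee\lambda)}\le\lambda-1-\log\lambda\le\frac{(\lambda-1)^2}{2(1\wedge\lambda)}.
\label{eq:scalar}
\end{align}
Therefore
\begin{align}
\E\left[\frac1\alpha|\nabla W(X)-\nabla W(Y)|^2+\norm{\nabla S(Y)-I}_{HS}^2\right]\le2(1\vee\beta/\alpha)H.
\label{eq:deficit}
\end{align}

Now let $u\in C_c^\infty(\R^d)$. Since $\nabla\ell=\nabla W-\nabla V$, two integrations by parts under $\Pi$ give
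\[
\int\ell\,\delta\nabla u\,d\Pi=\int\ip{\nabla\ell}{\nabla u}\,d\Pi=\E\big[\ip{\nabla W(X)}{\nabla u(X)}-\tr\nabla^2u(X)\big].
\]
Formula \eqref{eq:ibp} with $c=(\nabla u)\circ S$ gives
\[
0=\E\big[\ip{\nabla W(Y)}{\nabla u(X)}-\tr\big(\nabla^2u(X)\nabla S(Y)\big)\big].
\]
Subtracting,
\[
\int\ell\,\delta\nabla u\,d\Pi=\E\big[\ip{\nabla W(X)-\nabla W(Y)}{\nabla u(X)}+\tr\big(\nabla^2u(X)(\nabla S(Y)-I)\big)\big].
\]
By the Cauchy--Schwarz inequality, \eqref{eq:deficit} and Bochner's identity,
\begin{align*}
\left(\int\ell\,\delta\nabla u\,d\Pi\right)^2
&\le2(1\vee\beta/\alpha)H\int\left(\alpha|\nabla u|^2+\norm{\nabla^2u}_{HS}^2\right)d\Pi\\
&\le2(1\vee\beta/\alpha)H\int(\delta\nabla u)^2d\Pi.
\end{align*}
By the density statement in (F4), we may let $\delta\nabla u\to\ell-H$ in $L^2(\Pi)$. This proves the lemma for smooth $V$.

For general $V$, let $p_\eta$ be the density of $\Pi*N(0,\eta I)$ for $0<\eta\le1$. Its potential is smooth, and by Pr\'ekopa's theorem its Hessian is at least $\alpha(1+\alpha\eta)^{-1}I$. Strong convexity gives $e^{-V(x)}\le Ke^{-|x|}$ for some $K$, and hence $p_\eta(x)\le K'e^{-|x|}$ uniformly in $\eta$. Also $p_\eta\to e^{-V}$ almost everywhere as $\eta\to0$. For $j=1,2$ we have $r|\log r|^j=O(\sqrt r)$ on $[0,K']$, and $W$ grows at most quadratically. Dominated convergence thus gives $\int(\log p_\eta+W)^jp_\eta\,dx\to\int\ell^j\,d\Pi$, and the inequality passes to the limit.
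\end{proof}

To remove convexity, we condition both measures on the same noisy observation. This is the conditioning that underlies stochastic localization \cite{eldan}. It adds curvature to both measures and changes the log weight only by a constant.

\begin{proof}[Proof of Theorem~\ref{theorem:varentropy}]
For $t>0$ and $y\in\R^d$, define the probability measures
\[
\Pi^y(dx)\propto e^{-t|x-y|^2/2}\,\Pi(dx),\qquad \Q^y(dx)\propto e^{-t|x-y|^2/2}\,\Q(dx).
\]
They are the conditional laws of $X$ given $X+G/\sqrt t=y$, when $X\sim\Pi$ and $X\sim\Q$ respectively. Let $X\sim\Pi$ and $Y=X+G/\sqrt t$. The two joint laws have relative entropy $H$, so the chain rule gives
\begin{align}
\E\,H(\Pi^Y,\Q^Y)\le H.
\label{eq:chain}
\end{align}
The function $\log(d\Pi^y/d\Q^y)$ equals $\ell$ plus a constant. For $t>L$, Lemma~\ref{lemma:strong} applies to $(\Pi^y,\Q^y)$ with $\alpha=t-L$ and $\beta=t+L$. Together with \eqref{eq:chain}, it gives
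\[
\E\Var(\ell(X)\mid Y)\le2\,\frac{t+L}{t-L}\,H.
\]
Apply (F5) to $(-M)\vee\ell\wedge M$. Truncation does not increase conditional variances, so letting $M\to\infty$ and using Fatou's lemma gives
\[
\sigma^2\le2\{1+tC_P(\Pi)\}\frac{t+L}{t-L}\,H.
\]
The choice $t=2L$ gives $\sigma^2\le6\{1+2L\,C_P(\Pi)\}H\le12\kappa H$.

If $V$ and $W$ are convex, we may use $\alpha=t$ for every $t>0$. The bound becomes $2\{1+tC_P(\Pi)\}(1+L/t)H$, and we choose $t=\sqrt{L/C_P(\Pi)}$.
\end{proof}

The next lemma says that, for a log-concave target, the log weight is affine along optimal transport segments up to an error of order $\kappa$. Its first part is the argument in McCann's proof of the Brunn--Minkowski inequality \cite{mccann}.

\begin{lemma}
\label{lemma:interpolation}
Assume (A) and let $\Pi$ be log-concave. Let $A_0,A_1$ be Borel sets with $m_i=\Pi(A_i)>0$, and let $(X_0,X_1)$ be the optimal quadratic coupling of $\Pi(\cdot\mid A_0)$ and $\Pi(\cdot\mid A_1)$. For $s\in(0,1)$, put $m=m_0^{1-s}m_1^s$ and $X_s=(1-s)X_0+sX_1$. For a function $g$, put
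\[
\Delta_g=(1-s)g(X_0)+sg(X_1)-g(X_s).
\]
Then $\Delta_V\ge0$ and $\E\Delta_V\le\log(1/m)$. Moreover,
\begin{align}
\Pi(A)&\ge m\,\Prob(X_s\in A)\qquad\text{for every Borel set }A,
\label{eq:bm}\\
\E|\Delta_\ell|&\le\log\frac1m+C\kappa\,s\log^2\frac{e}{m_0m_1}.
\label{eq:affine}
\end{align}
\end{lemma}

\begin{proof}
Convexity gives $\Delta_V\ge0$. Let $p_s$ be the density of $X_s$. By (F2) and the concavity of $\log\det$, almost surely
\[
p_s(X_s)\le p_0(X_0)^{1-s}p_1(X_1)^s=m^{-1}e^{-\Delta_V}e^{-V(X_s)}.
\]
Hence
\[
\Pi(A)\ge\E\left[\frac{e^{-V(X_s)}}{p_s(X_s)}I_A(X_s)\right]\ge m\,\E\left[e^{\Delta_V}I_A(X_s)\right].
\]
This proves \eqref{eq:bm}. Taking $A=\R^d$ and using Jensen's inequality gives $\E\Delta_V\le\log(1/m)$.

We have $\Delta_\ell=\Delta_W-\Delta_V$ and $|\Delta_W|\le Ls|X_0-X_1|^2/2$. By the triangle inequality for the Wasserstein distance $\mathcal W_2$, the bound \eqref{eq:affine} follows once we show that
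\begin{align}
\mathcal W_2^2\big(\Pi(\cdot\mid A_i),\Pi\big)\le C\,C_P(\Pi)\log^2(e/m_i).
\label{eq:w2}
\end{align}
Write $\nu=\Pi(\cdot\mid A_i)$ and let $E$ be a closed set with $\Pi(E)\ge q>0$. For $r>0$, the function $\dist(\cdot,E)$ differs from its $\Pi$-mean by at least $r/2$ either on all of $E$ or on all of $\{\dist(\cdot,E)\ge r\}$. So (F6) gives
\[
q\,m_i\,\nu(\dist(\cdot,E)\ge r)\le\Pi(E)\,\Pi(\dist(\cdot,E)\ge r)\le C\exp\{-r/(C\sqrt{C_P(\Pi)})\}.
\]
Integrating the minimum of $1$ and the resulting tail bound,
\[
\int\dist(x,E)^2\,\nu(dx)\le C\,C_P(\Pi)\log^2\frac e{q\,m_i}.
\]
Let $g$ be bounded and continuous, and put $\tilde g(x)=\inf_y\{g(y)+|x-y|^2\}$. Let $g_q$ be the $q$-quantile of $g$ under $\Pi$ and let $E_q=\{g\le g_q\}$. Then $\Pi(E_q)\ge q$ and $\tilde g\le g_q+\dist(\cdot,E_q)^2$. Integrate this against $\nu$ and over $q\in(0,1)$. Since $\int_0^1g_q\,dq=\int g\,d\Pi$,
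\[
\int\tilde g\,d\nu-\int g\,d\Pi\le C\,C_P(\Pi)\int_0^1\log^2\frac e{q\,m_i}\,dq\le C\,C_P(\Pi)\log^2\frac e{m_i}.
\]
Kantorovich duality now gives \eqref{eq:w2}.
\end{proof}

The last lemma moves between the law of the log weight and the risk. It does not use (A).

\begin{lemma}
\label{lemma:transfer}
(a) Suppose that $b_n\to\infty$ and that the law of $(\ell_n-a_n)/b_n$ under $\Pi_n$ converges weakly on $[-\infty,\infty]$, with limiting distribution function $F$. Let $z\in\R$ be a continuity point of $F$ with $a_n+zb_n\to\infty$, and let $T_n=1\vee\lfloor e^{a_n+zb_n}\rfloor$. Then $R_{T_n}(\Q_n,\Pi_n)\to2(1-F(z))$.

(b) If there is a logarithmic cutoff, then $\ell_n/t_n(1)\to1$ in $\Pi_n$ probability.
\end{lemma}

\begin{proof}
(a) Take $M_n=\exp(\sqrt{b_n})$. Then $\Pi_n(w_n\le T_n/M_n)\to F(z)$ and $\Pi_n(T_n/M_n\le w_n\le T_nM_n)\to0$. If $F(z)>0$, apply the last statement of (F1). If $F(z)=0$, apply \eqref{eq:lower} with $u=T_nM_n$ and recall that the risk is at most $2$.

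(b) Put $b_n=t_n(1)$ and let $z>1$. Apply \eqref{eq:lower} with $T=T_\e(\Q_n,\Pi_n)$ and $u=e^{zb_n}$. Since $T/u\to0$, we obtain $\limsup_n\Pi_n(\ell_n\ge zb_n)\le\e/2$, and $\e$ is arbitrary.

For the lower tail, take any subsequence along which the law of $\ell_n/b_n$ converges on $[-\infty,\infty]$. Let $z\in(0,1)$ be a continuity point of the limit $F$, and let $T_n=\lfloor e^{zb_n}\rfloor$. For every $\e<2$, eventually $T_n<T_\e(\Q_n,\Pi_n)$, so that $R_{T_n}(\Q_n,\Pi_n)>\e$. Part (a) gives $F(z)=0$, which completes the proof.
\end{proof}

We now prove Theorems~\ref{theorem:cutoff} and~\ref{theorem:profile}. Theorem~\ref{theorem:product} is proved in Section~\ref{section:absence}.

\begin{proof}[Proof of Theorem~\ref{theorem:cutoff}]
For the upper bound, let $u=\exp(H+\sigma\sqrt{12/\e})\ge1$ and $T=\lceil40u/\e^2\rceil\le44u/\e^2$. In \eqref{eq:upper}, Chebyshev's inequality gives $p\le\e/12\le1/6$, and so $x\le\e^2/32$. Therefore
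\[
R_T(\Q,\Pi)\le\frac\e4+\frac{\e^2}{16}+\frac\e5+\frac\e6<\e.
\]

For the lower bound, let $\eta=2-\e$ and $u=\exp(H-2\sigma/\sqrt\eta)$, so that $\Pi(w\ge u)\ge1-\eta/4$. For every $T\le\eta u/4$, \eqref{eq:lower} gives
\[
R_T(\Q,\Pi)\ge2(1-\eta/4)^2>\e.
\]
Thus $T_\e(\Q,\Pi)>\eta u/4$. Inserting $\sigma\le\sqrt{12\kappa H}$ from Theorem~\ref{theorem:varentropy} proves both inequalities. The last statement follows because $\kappa_n\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:profile}]
Let $Z_n=(\ell_n-H_n)/\sigma_n$ and let $\nu_n$ be its law under $\Pi_n$. We first show that, for all sufficiently large $n$,
\begin{align}
\Pi_n(|Z_n|\ge t)\le2e^{-\sqrt t}\qquad\text{for all }t\ge100.
\label{eq:tail}
\end{align}
Suppose that $\Pi_n(Z_n\ge t)>e^{-\sqrt t}$ for some $t\ge100$. Apply Lemma~\ref{lemma:interpolation} with $A_0=\{|Z_n|\le2\}$, $A_1=\{Z_n\ge t\}$ and $s=10/t$. Then $m_0\ge3/4$ and $m\ge\frac34e^{-10/\sqrt t}>1/4$. By \eqref{eq:affine},
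\[
\E|\Delta_{\ell_n}|\le\log4+C\kappa_n\frac{10}t(2+\sqrt t)^2\le C\kappa_n.
\]
This is at most $\sigma_n/2$ for large $n$, uniformly in $t$. By Markov's inequality, $Z_n(X_s)\ge-2+10-1=7$ with probability at least $1/2$. Then \eqref{eq:bm} gives $\Pi_n(Z_n\ge7)\ge1/8$, contradicting Chebyshev's inequality. The same argument applies to $-Z_n$, which proves \eqref{eq:tail}.

The laws $\nu_n$ are tight, so we may pass to a subsequence with weak limit $\nu$. By \eqref{eq:tail}, the variables $Z_n^2$ are uniformly integrable. Hence $\nu$ has mean $0$ and variance $1$.

Let $K_0,K_1\subset\R$ be compact sets with $\nu(K_i)>0$, let $s\in(0,1)$, and put $K_s=(1-s)K_0+sK_1$. For $r>0$, apply Lemma~\ref{lemma:interpolation} with $A_i=\{\dist(Z_n,K_i)<r\}$. The portmanteau theorem gives $\liminf_n\Pi_n(A_i)\ge\nu(K_i)$. So \eqref{eq:affine} gives $\E|\Delta_{\ell_n}|=O(\kappa_n)=o(\sigma_n)$, and $Z_n(X_s)\in K_s+[-2r,2r]$ with probability tending to $1$. By \eqref{eq:bm} and the portmanteau theorem again,
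\[
\nu(K_s+[-2r,2r])\ge\limsup_n\nu_n(K_s+[-2r,2r])\ge\nu(K_0)^{1-s}\nu(K_1)^s.
\]
Letting $r\to0$ shows that $\nu$ is a log-concave measure. It is not a point mass, so it has a log-concave density by Borell's theorem \cite{borell}. Thus its distribution function $F$ lies in $\mathcal F$ and is continuous.

Since $\kappa_n\ge1$, we have $\sigma_n\to\infty$. Theorem~\ref{theorem:varentropy} gives $\sigma_n/H_n\le12\kappa_n/\sigma_n\to0$, so $H_n+z\sigma_n\to\infty$ for every $z$. Lemma~\ref{lemma:transfer}(a) now gives the profile.

Conversely, let $\xi$ have distribution function $F\in\mathcal F$ and density $e^{-U}$. Take $\Q_n=N(0,1)$ and let $\Pi_n$ be the law of $n+\xi$. Then $\kappa_n$ is constant, and up to an additive constant,
\[
\ell_n(n+\xi)=n\xi+\xi^2/2-U(\xi).
\]
The last two terms are square integrable. Hence $\sigma_n/n\to1$ and $Z_n$ converges in law to $\xi$, so the profile is $2(1-F)$.
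\end{proof}

\section{Applications}
\label{section:applications}

None of the examples below requires a Gaussian approximation of the target or a representation of $\log(w)$ as a sum of weakly dependent terms.

\subsection{Application: Well-conditioned targets and the Gaussian profile}

Under two-sided Hessian bounds, the varentropy inequality can be reversed. The proof of the following theorem is in Appendix~\ref{appendix}.

\begin{theorem}
\label{theorem:gaussian}
Let $V,W$ be $C^2$ with both Hessians between $\alpha I\succ0$ and $\beta I$, and put $k=\beta/\alpha$. Then
\[
2H/k^2\le\sigma^2\le2kH.
\]
For a sequence of such pairs with $H_n\to\infty$ and $k_n$ bounded, the hypotheses of Theorem~\ref{theorem:profile} hold. If in addition $k_n\to1$, then $\sigma_n^2/(2H_n)\to1$ and
\[
R_{T_n(z)}(\Q_n,\Pi_n)\to2(1-\Phi(z))\qquad\text{for all }z\in\R,
\]
where $\Phi$ is the standard Gaussian distribution function.
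\end{theorem}

\subsection{Application: Bayesian logistic regression}

Let $\mathbf X$ be any $N\times d$ design matrix with rows $x_i^T$, and let $y_i\in\{0,1\}$ be any responses. With the prior $N(0,\tau^2I)$, the posterior has potential
\[
V(\theta)=\sum_{i=1}^N\left\{\log(1+e^{x_i^T\theta})-y_ix_i^T\theta\right\}+\frac{|\theta|^2}{2\tau^2}+\text{constant}.
\]
Its Hessian lies between $\tau^{-2}I$ and $k\tau^{-2}I$, where $k=1+\tau^2\norm{\mathbf X}_{\mathrm{op}}^2/4$. Let $\Q$ be any Gaussian whose precision matrix lies in the same interval. This includes the prior and the Laplace approximation. It also includes the full and the diagonal Gaussian variational approximations, whose precisions are $\int\nabla^2V\,d\Q$ and its diagonal respectively.

The Brascamp--Lieb inequality gives $\kappa\le1+k$. For every data set, Theorem~\ref{theorem:cutoff} therefore gives
\[
\log T_\e(\Q,\Pi)=H+O_\e\big(1+\sqrt{kH}\big).
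\]
Consider the proportional regime $d\asymp N$, with the usual scalings $\tau^2\asymp1/d$ and $\norm{\mathbf X}_{\mathrm{op}}^2=O(N)$. Then $k$ is bounded, so there is a logarithmic cutoff exactly when $H\to\infty$. By Theorems~\ref{theorem:profile} and~\ref{theorem:gaussian}, its window has exact order $\sqrt H$ and its limiting profiles are log-concave.

Brown \cite[Theorem 5]{brown} obtains an explicit cutoff location for the Laplace proposal with fixed $\tau$ and a random design, assuming $d=o(N^{3/5})$. Two steps in his appendix use only $d=o(N)$. With probability tending to one, in the coordinates where $\Q=N(0,I)$, they provide a ball of posterior mass at least $2/3$ on which the Hessian of the potential is at least $c_0I$, for a fixed $c_0>0$. By the Brascamp--Lieb and Chebyshev inequalities on this ball, each one-dimensional marginal of the posterior gives mass at least $1/2$ to an interval of length $4/\sqrt{c_0}$. A log-concave density on $\R$ is bounded by the reciprocal of its standard deviation \cite[Lemma 5.5]{lv}. Hence the posterior covariance is at most $(64/c_0)I$, and (F7) bounds $\kappa$. It follows that $\log T_\e=H+O_\e(1+\sqrt H)$ with probability tending to one in the whole range $d=o(N)$. We do not compute $H$ in that range.

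\subsection{Application: Lattice fields with learned proposals}

IMH is used to correct generative models of the lattice $\varphi^4$ field \cite{albergo}. Up to a constant, the potential is
\[
V(\varphi)=\frac12\sum_{i\sim j}(\varphi_i-\varphi_j)^2+\sum_i(g\varphi_i^4+v\varphi_i^2),\qquad g>0.
\]
For $v<0$ it is not convex, and its Hessian is unbounded above, but $\nabla^2V\succeq-2|v|I$. The Poincar\'e constant is bounded uniformly in the volume in the high-temperature phase, where the susceptibility is bounded \cite{bd}. In this phase, Theorem~\ref{theorem:cutoff} gives $\log T_\e=H+O_\e(1+\sqrt H)$ uniformly in the volume, for every family of proposals with uniformly bounded $\norm{\nabla^2W}_{\mathrm{op}}$. The proposals may have arbitrary long-range dependence.

\subsection{Application: Convex bodies}

Let $X$ be uniform on a convex body, with mean zero and identity covariance, and take $\Q=N(0,I)$. On the body, $\ell$ equals $|x|^2/2$ plus a constant. Theorem~\ref{theorem:varentropy} and (F7) give
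\[
\Var(|X|^2)\le C\,H(\Pi,\Q).
\]
The slicing theorem says that $H(\Pi,\Q)\le Cd$; see \cite{bkl} for its history. So this special case refines the thin-shell bound $\Var(|X|^2)\le Cd$, replacing the dimension by the relative entropy to the Gaussian.

\section{Absence of Logarithmic Cutoff}
\label{section:absence}

When the product condition fails for a Gaussian proposal, a single direction in which the proposal is too narrow destroys the cutoff. The difficulty is to rule out a cancellation between the fluctuations of $W$ and those of $V$. Lemma~\ref{lemma:interpolation} does this, because $V$ is almost affine along transport segments and $W$ is not.

\begin{proof}[Proof of Theorem~\ref{theorem:product}]
The risk, $H_n$ and $\rho_n$ are unchanged when the same invertible affine map is applied to both measures. We may therefore take $\Q_n=N(0,I)$. Then (A) holds with $L=1$, and (F7) gives $\kappa_n\le C(1+\rho_n)$. Sufficiency and the bound on $t_n(\e)$ follow from Theorem~\ref{theorem:cutoff}.

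For necessity, suppose that there is a logarithmic cutoff and that $H_n=O(1+\rho_n)$ along a subsequence, to which we restrict. Put $b_n=t_n(1)$. Theorem~\ref{theorem:cutoff} gives $b_n=O(1+\rho_n)$, and $b_n\to\infty$ then forces $\rho_n\to\infty$. By Lemma~\ref{lemma:transfer}(b), the set
\[
G_n=\{|\ell_n-b_n|\le\rho_n/100\}
\]
satisfies $\Pi_n(G_n)\to1$.

Choose a unit vector $\theta_n$ such that $\ip{\theta_n}{x}$ has variance $\rho_n$ under $\Pi_n$. This marginal has a log-concave density, which is at most $\rho_n^{-1/2}$ \cite[Lemma 5.5]{lv}. Its lower and upper quartiles thus satisfy $q_n^+-q_n^-\ge\sqrt{\rho_n}/2$. Apply Lemma~\ref{lemma:interpolation} with $s=1/2$ and
\[
A_0=G_n\cap\{\ip{\theta_n}{x}\le q_n^-\},\qquad A_1=G_n\cap\{\ip{\theta_n}{x}\ge q_n^+\}.
\]
For large $n$ we have $m\ge1/5$. By Markov's inequality, $\Delta_V\le2\log5$ with probability at least $1/2$. On the other hand, almost surely
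\[
\Delta_W=|X_0-X_1|^2/8\ge\rho_n/32.
\]
For large $n$ it follows that, with probability at least $1/2$,
\begin{align*}
\ell_n(X_{1/2})&=\frac{\ell_n(X_0)+\ell_n(X_1)}2+\Delta_V-\Delta_W\\
&\le b_n+\frac{\rho_n}{100}+2\log5-\frac{\rho_n}{32}<b_n-\frac{\rho_n}{100}.
\end{align*}
Then \eqref{eq:bm} gives $\Pi_n(G_n^c)\ge1/10$, a contradiction.
\end{proof}

We finish with three examples showing that the hypotheses are needed.

\emph{The spectral gap and the Lipschitz score.} Let $\Pi_n=N(0,n)$ and $\Q_n=N(0,1)$. Then $H_n\sim n/2$ and $\rho_n=n$, so there is no cutoff although $H_n\to\infty$. Here $L$ is bounded and $C_P(\Pi_n)$ is not. After rescaling space by $n^{-1/2}$, the reverse is true.

\emph{The curvature bound on the target.} Let $\Q_n=\gamma=N(0,1)$ and $\Pi_n=\frac12\gamma+\frac12\mathrm{Unif}[0,1/n]$. The Sobolev embedding on $[0,1]$ and the Gaussian Poincar\'e inequality give
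\[
\Var_{\Pi_n}(g)\le\Var_\gamma(g)+\sup_{[0,1]}|g-\gamma(g)|^2\le C\int|g'|^2d\gamma\le C\int|g'|^2d\Pi_n.
\]
So $C_P(\Pi_n)$ is bounded, and $H_n\sim\frac12\log n$. However, $\ell_n=-\log2$ with probability tending to $1/2$, and Lemma~\ref{lemma:transfer}(b) rules out a cutoff.

\emph{The window condition in Theorem~\ref{theorem:profile}.} Let $\Pi_n=N(0,n)\otimes\mathrm{Unif}[0,e^{-n^2}]$ and $\Q_n=N(0,I_2)$. Then $H_n\sim n^2$ and $\sigma_n\asymp\kappa_n\asymp n$, so there is a cutoff. By Lemma~\ref{lemma:transfer}(a), its profile is given by the standardized $\chi^2_1$ law, which is not log-concave.

\section{Artificial Intelligence Usage Statement}

This manuscript, including its proofs, was produced by Claude, an AI model, taking \cite{brown} as its starting point.

\appendix

\section{Proof of Theorem~\ref{theorem:gaussian}}
\label{appendix}

The upper bound is Lemma~\ref{lemma:strong}. For the lower bound, we keep the notation $S$, $X$, $Y$, $B$ and $\lambda_i$ from its proof. By (F3), both $S$ and its inverse, which is the Brenier map from $\Pi$ to $\Q$, are $\sqrt k$-Lipschitz. In particular $1/k\le\lambda_i\le k$. The identities \eqref{eq:ibp} and \eqref{eq:entropy} remain valid, since they used the regularity of $V$ only through the Lipschitz property of $S$.

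Let $b=\mathrm{id}-S^{-1}$, so that $b(X)=X-Y$ and $\nabla b(X)=I-\nabla S(Y)^{-1}$ almost surely. The field $b$ is Lipschitz, $\nabla V$ and $\nabla\ell$ grow at most linearly, and $\Pi$ has Gaussian tails. By truncation and mollification, the identities in (F4) therefore extend to this $b$, with $g=1$ and $g=\ell$. Put $D=\int\ell\,\delta b\,d\Pi$. Integrating by parts under $\Pi$, and then using \eqref{eq:ibp} with $c=S-\mathrm{id}$,
\begin{align*}
D&=\E\Big[\ip{\nabla W(X)}{X-Y}-\sum_i(1-1/\lambda_i)\Big]\\
&=\E\Big[\ip{\nabla W(X)-\nabla W(Y)}{X-Y}+\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\Big]\\
&\ge\E\Big[\alpha|X-Y|^2+\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\Big].
\end{align*}
Bochner's identity gives
\[
\int(\delta b)^2d\Pi\le\E\Big[\beta|X-Y|^2+\sum_i\frac{(\lambda_i-1)^2}{\lambda_i^2}\Big]\le kD.
\]
Since $2B\le\beta|X-Y|^2$, formulas \eqref{eq:entropy} and \eqref{eq:scalar} give
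\[
2H\le\E\Big[\beta|X-Y|^2+\sum_i\frac{(\lambda_i-1)^2}{1\wedge\lambda_i}\Big]\le kD.
\]
The function $\delta b$ has mean zero, so the Cauchy--Schwarz inequality yields $D^2\le\sigma^2kD$. Therefore $\sigma^2\ge D/k\ge2H/k^2$.

Assumption (A) holds with $L=\beta$, and $C_P(\Pi)\le1/\alpha$ gives $\kappa\le1+k$. If $k_n$ is bounded and $H_n\to\infty$, the lower bound shows that $\sigma_n/\kappa_n\to\infty$.

Finally, suppose that $k_n\to1$. For $s\in[1/2,3/2]$, define
\[
\psi_n(s)=\log\int w_n^s\,d\Q_n,\qquad \Pi_{n,s}(dx)=e^{-\psi_n(s)}w_n(x)^s\,\Q_n(dx).
\]
Up to a constant, the potential of $\Pi_{n,s}$ is $(1-s)W_n+sV_n$. Its Hessian and that of $W_n$ lie between $\frac12(3\alpha_n-\beta_n)I$ and $\frac12(3\beta_n-\alpha_n)I$. For large $n$ the lower bound is positive, so $\psi_n$ is finite and smooth near $[1/2,3/2]$. The ratio of the two bounds tends to $1$.

The pair $(\Pi_{n,s},\Q_n)$ has relative entropy $K_n(s)=s\psi_n'(s)-\psi_n(s)>0$ and varentropy $s^2\psi_n''(s)=sK_n'(s)$. The two-sided bound just proved therefore gives
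\[
\frac{sK_n'(s)}{K_n(s)}\to2\qquad\text{uniformly on }[1/2,3/2].
\]
Integrating from $s=1$ shows that $K_n(s)=(1+o(1))s^2H_n$. Hence $\psi_n''(s)=(2+o(1))H_n$ uniformly on this interval, and in particular $\sigma_n^2=\psi_n''(1)\sim2H_n$. Since $\psi_n'(1)=H_n$, Taylor's theorem gives, for every $z\in\R$,
\[
\log\int e^{z(\ell_n-H_n)/\sigma_n}d\Pi_n=\psi_n(1+z/\sigma_n)-\psi_n(1)-\frac z{\sigma_n}\psi_n'(1)\to\frac{z^2}2.
\]
Thus $(\ell_n-H_n)/\sigma_n$ converges in law to $N(0,1)$, and Lemma~\ref{lemma:transfer}(a) gives the profile. \qed

\begin{thebibliography}{99}
\small

\bibitem{agapiou} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.} 32, 2017.

\bibitem{albergo} M. S. Albergo, G. Kanwar and P. E. Shanahan. Flow-based generative models for Markov chain Monte Carlo in lattice field theory. \emph{Phys. Rev. D} 100, 2019.

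\bibitem{bala} K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

\bibitem{bk} F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. \emph{Bull. Hellenic Math. Soc.} 64, 2020.

\bibitem{bd} R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures. \emph{Comm. Pure Appl. Math.} 77, 2024.

\bibitem{beh} J. Beh, E. Flayac, J. Morio and F. Simatos. Consistency considerations for rare-event importance sampling. arXiv:2611.10094, 2026.

\bibitem{bkl} P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.

\bibitem{bm} S. Bobkov and M. Madiman. Concentration of the information in data with log-concave distributions. \emph{Ann. Probab.} 39, 2011.

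\bibitem{borell} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.

\bibitem{brown} A. Brown. Convergence of independence Metropolis-Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531, 2026.

\bibitem{caffarelli} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem{cd} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.

\bibitem{ccsw} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{Conference on Learning Theory}, 2022.

\bibitem{cp} S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.} 361, 2023.

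\bibitem{ce} D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161, 2002.

\bibitem{cfm} D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214, 2004.

\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem{fmw} M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. \emph{High Dimensional Probability VII}, 2016. arXiv:1508.04093.

\bibitem{gm} M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.} 105, 1983.

\bibitem{hastings} W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. \emph{Biometrika} 57, 1970.

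\bibitem{hc} Y.-P. Hsieh and V. Cevher. Dimension-free information concentration via exp-concavity. arXiv:1802.09301, 2018.

\bibitem{ko} B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.

\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.

\bibitem{mccann} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.

\bibitem{meckes} E. S. Meckes and M. W. Meckes. On the equivalence of modes of convergence for log-concave measures. arXiv:1312.3094, 2013.

\bibitem{mt} K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} 24, 1996.

\bibitem{ps} F. Pedrotti and J. Salez. A transport approach to the cutoff phenomenon. arXiv:2509.08560, 2025.

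\bibitem{salez} J. Salez. Modern aspects of Markov chains: entropy, curvature and the cutoff phenomenon. arXiv:2508.21055, 2025.

\bibitem{teyssier} L. Teyssier. Every cutoff profile is possible. arXiv:2509.23069, 2025.

\bibitem{tierney} L. Tierney. Markov chains for exploring posterior distributions. \emph{Ann. Statist.} 22, 1994.

\end{thebibliography}

\end{document}
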